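# The asymptotically optimal rate $2\sqrt2/\sqrt n$ for tail-preserving interior-point methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent lower bound exhibits a linear program on which $K$ tail-preserving Newton calls cannot shrink the duality gap by more than an explicit product $R_K\approx\exp(-2\sqrt2K/\sqrt n)$. We ask whether this product is the true worst-case rate, and prove that asymptotically it is.

For $0<\delta\le1/100$ and $n\ge2\delta^{-4}$, we give a method with contraction rate $2\sqrt2(1-14\delta)/\sqrt n$ on every linear program with an exactly centered feasible start. Each update uses one Newton direction, separate primal and dual step lengths, and a right-hand side that treats at most $\delta^{-4}$ coordinates individually. That right-hand side is either chosen from the data or found by one round of at most $\delta^{-4}+2$ simultaneous solves with one matrix. The lower bound covers both readings. A variant with a growing set of individually treated coordinates matches $\log R_K$ within a factor $1-15\delta$ and a small additive constant, up to $K=n/2-\delta^{-4}$.

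The constant $2\sqrt2$ is also optimal for centered infeasible starts that dominate an optimum, when $1\ll\log(1/\varepsilon)\ll\sqrt n$. For monotone linear complementarity problems with a centered feasible start, the corresponding constant is $2$. The results assume exact arithmetic and do not determine the constant for scalar centering alone.

## 1 Main theorem and precise scope

Let $A$ have full row rank and $n=2p$ columns, and consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Put $r=(r_p,r_d)=(Ax-b,\ A^Ty+s-c)$ and $\mu=x^Ts/n$. The start is exactly centered, so after a diagonal scaling $x^0=s^0=\mathbf 1$ and $\mu_0=1$. Coordinates $i$ and $p+i$ form pair $i$. Norms are Euclidean unless marked. Products $\circ$, quotients and square roots of vectors are componentwise.

A *Newton call* at $x,s>0$ solves

$$A\Delta x=\zeta_Pr_p^0,\qquad A^T\Delta y+\Delta s=\zeta_Dr_d^0,\qquad s\circ\Delta x+x\circ\Delta s=h \tag{1}$$

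for scalars $\zeta_P,\zeta_D$ and a vector $h$. In a *computation*, every base point and accepted point is the start plus a combination of earlier directions, with separate primal and dual coefficients. All choices may depend on the LP data. A *round* is a finite family of calls whose base points use only directions from earlier rounds. A single call is a special case.

A computation is *$q$-tail-preserving* if it obeys the following rule.

> In round $k+1$, each $h$ is constant on every set of more than $q$ coordinates that avoids the first $k$ pairs and on which all earlier $\Delta x$ and $\Delta s$ are constant.

This extends the model of [1, Section 8.1] from one instance to arbitrary LPs. It includes scalar centering and product correctors. For an infeasible start, a computation is *legal* if its whole accepted path satisfies

$$x,s>0,\qquad \|r\|/\|r^0\|\le\mu. \tag{2}$$

The reverse-Helmert LP of [1] keeps the relative gap of such computations above

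$$R_K=\prod_{j=0}^{K-1}\frac{\sqrt{p-j}-1}{\sqrt{p-j}+1}. \tag{3}$$

For $K=o(n)$ we have $\log(1/R_K)\sim2\sqrt2K/\sqrt n$. Classical short-step guarantees have the same order, with constants such as $0.4$ and $1/\sqrt2$ [3, 4]. This leaves room for either a harder instance or a faster method. We show that the whole difference can be removed on the side of the method.

Throughout, fix $0<\delta\le1/100$, put $q=\delta^{-4}$, and assume $n\ge2q$. By a *run* we mean a computation with one call per update, made at the current iterate:

$$x^+=x+\alpha_P\Delta x,\qquad (y^+,s^+)=(y,s)+\alpha_D(\Delta y,\Delta s),\qquad \alpha_P,\alpha_D\in[\tfrac12,1].$$

**Theorem 1.1 (Feasible start).** *Every LP with a centered feasible start has the following $q$-tail-preserving runs.*

*(a) A run such that, for all $K$,*

$$\mu_K\le(1+\delta)^2\exp\left(-\frac{2\sqrt2\,(1-14\delta)K}{\sqrt n}\right). \tag{4}$$

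*Each right-hand side equals $\theta_1\sqrt{x\circ s}+\theta_2\,x\circ s$, for two scalars $\theta_1,\theta_2$, except on at most $q$ coordinates. Each update is determined by one round of at most $q+2$ calls at the current iterate, with no other access to the LP data.*

*(b) A run such that*

$$\mu_K\le(1+\delta)^2R_K^{\,1-15\delta},\qquad K\le p-q. \tag{5}$$

*Here the right-hand side of call $k+1$ may also be exceptional on the first $k$ pairs.*

**Theorem 1.2 (Dominated infeasible start).** *Suppose the start $(\mathbf 1,y^0,\mathbf 1)$ is infeasible and some optimal pair satisfies $x^*,s^*\le\mathbf 1$. For every $\varepsilon\in(0,1)$, a legal $q$-tail-preserving run reaches $\mu\le\varepsilon$ in*

$$K\le\frac{\sqrt n}{2\sqrt2\,(1-45\delta)}\left(\log\frac1\varepsilon+3\right) \tag{6}$$

*calls. Its right-hand sides have the form in Theorem 1.1(a), and each update is determined by one round of at most $q+4$ calls.*

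**Corollary 1.3 (The exact constant).** *Let $n,q\to\infty$ with $q\le n/2$ and $\log(1/\varepsilon)=o(\sqrt n)$. For each LP, take the least number of calls in a $q$-tail-preserving computation reaching $\mu\le\varepsilon$. The worst case of this number is*

$$(1+o(1))\,\frac{\sqrt n}{2\sqrt2}\log\frac1\varepsilon$$

*in each of two settings:*

1. *centered feasible starts, with $\varepsilon$ bounded away from $1$;*
2. *legal computations from centered, dominated infeasible starts, with $\varepsilon\to0$.*

*The same holds when rounds are counted instead of calls.*

The lower bound allows full knowledge of the data, unlimited memory, and any number of calls per round. The method in Theorem 1.1(a) stores one iterate and one scalar, and makes a bounded number of solves with one matrix. The constant is therefore the same for every class of methods between these two.

The mechanism is as follows. Most of a step can be prescribed. The part that the LP controls moves the scaled primal point by $\lambda g$ and the scaled dual point by $-g/\lambda$, where $\lambda$ is ours to choose. Blocking both moves takes a large negative entry and a large positive entry of $g$, and these share one Euclidean budget. This gives the factor $\sqrt2$. The remaining work is to sustain such steps, which may end very near the boundary, without spending any calls on recentering.

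## 2 The scaled state and its control space

A *state* consists of a pair $x,s>0$, a scalar $\nu>0$, and a set $Z$ of *released* coordinates with $n-|Z|\ge2q$. Only Theorem 1.1(b) uses $Z\neq\emptyset$. Let $\chi$ be the indicator vector of the complement of $Z$, and put

$$\omega=\sqrt{x\circ s}/\nu,\qquad e=\omega-\chi .$$

The state is *regular* if

$$\|e\|\le1/\delta,\qquad e_i\le1\quad(i\notin Z). \tag{7}$$

Since $1/\delta\le\delta\sqrt{n-|Z|}$, a regular state satisfies

$$\|\omega\|^2\le(1+\delta)^2n,\qquad \mu\le(1+\delta)^2\nu^2. \tag{8}$$

The radius in (7) is large, and individual products $x_is_i$ may be close to zero.

Call $i\notin Z$ an *outlier* if $|e_i|>\delta$. Let $J$ consist of $Z$ and the outliers, and let $N$ be its complement. By (7) there are at most $q$ outliers, so $|N|\ge q$. We extend vectors indexed by $N$ by zero.

Let $\bar e$ be the mean of $e$ on $N$, and put $\tilde e=e_N-\bar e\mathbf 1_N$. The *control space* $\mathcal C$ is spanned by

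- all vectors supported on $J$;
- the vector $\mathbf 1_N$;
- the vector $\tilde e$, provided $\|\tilde e\|>1$.

Let $\Pi$ be the orthogonal projector onto $\mathcal C$. Note that $\chi\in\mathcal C$ and that vectors in $\mathcal C^\perp$ vanish on $J$.

**Lemma 2.1 (Control vectors are flat on $N$).** *In a regular state, $\|e-\Pi e\|\le1$ and $|(\Pi e)_i|\le\delta$ for $i\in N$. If $f\in\mathcal C$ is supported on $N$ and $\|f\|\le\sqrt2$, then $\|f\|_\infty\le3\delta$.*

*Proof.* If $\|\tilde e\|>1$, then $\Pi e=e$. Otherwise $e-\Pi e=\tilde e$, and $\Pi e$ equals $\bar e$ on $N$. This gives the first two claims.

The orthonormal vectors $\mathbf 1_N/\sqrt{|N|}$ and, when present, $\tilde e/\|\tilde e\|$ have entries bounded by $\delta^2$ and $2\delta$. Hence $\|f\|_\infty\le\sqrt2\sqrt{\delta^4+4\delta^2}\le3\delta$. ∎

For a progress parameter $0\le\sigma\le2\delta^2$, define

$$\nu^+=(1-\sigma)\nu,\qquad \gamma=\sigma+9\delta^2,\qquad m=-\sigma\chi-\gamma\Pi e\in\mathcal C .$$

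The *target* is

$$t=\omega+m=(1-\sigma)\chi+e-\gamma\Pi e. \tag{9}$$

On $J$ it equals $(1-\gamma)\omega+9\delta^2\chi>0$. On $N$, Lemma 2.1 gives

$$t_i\ge1-\sigma-\delta-\gamma\delta\ge1-2\delta. \tag{10}$$

## 3 One Newton call realizes a tilted step

We treat feasible and infeasible starts together. Suppose $r=\eta r^0$ with $0<\eta\le1$, and require the new residual to be $\eta^+r^0$, where $\eta^+=(1-\sigma)^2\eta$. For a feasible start this just asks for feasibility.

Write the new pair as

$$x^+=x\circ\hat x/\omega,\qquad s^+=s\circ\hat s/\omega,\qquad \hat x=\omega+u,\qquad \hat s=\omega+v .$$

Then $x^+\circ s^+=\nu^2\hat x\circ\hat s$ and $(x^+-x)^T(s^+-s)=\nu^2u^Tv$.

The residual requirement confines $\hat x$ and $\hat s$ to affine spaces $\mathcal P$ and $\mathcal D$, whose direction spaces are orthogonal complements. Each contains a positive vector. In the feasible case take $\omega$. In the infeasible case rescale $\eta^+\mathbf 1+(1-\eta^+)x^*$ and $\eta^+\mathbf 1+(1-\eta^+)s^*$.

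**Lemma 3.1 (The tilted step).** *For every $\sigma\in[0,2\delta^2]$ and $\lambda\in\Lambda:=[1/\sqrt2,\sqrt2]$, there is exactly one pair $(\hat x,\hat s)\in\mathcal P\times\mathcal D$ such that*

$$\hat x_j>0,\qquad \hat x_j\hat s_j=t_j^2\qquad(j\in J), \tag{11}$$

$$\hat x_N=t_N+f+\lambda g,\qquad \hat s_N=t_N-f-g/\lambda \tag{12}$$

*for some $f\in\mathcal C$ supported on $N$ and some $g\in\mathcal C^\perp$. It depends continuously on $(\sigma,\lambda)$, and*

$$E:=\|f\|^2+\|g\|^2\le\|m\|^2-u^Tv. \tag{13}$$

*Proof.* On $\mathbb R^N$, let $M=\Pi+\lambda^{-2}(I-\Pi)$, which is positive definite. Condition (12) says that $\hat s_N=t_N-M(\hat x_N-t_N)$. Thus (11) and (12) express $\hat s$ as a function of $\hat x$.

Choose a positive $s^\circ\in\mathcal D$. On $\{\hat x\in\mathcal P:\hat x_J>0\}$, minimize

$$\Psi(\hat x)=(s^\circ)^T\hat x-\sum_{j\in J}t_j^2\log\hat x_j-t_N^T\hat x_N+\tfrac12(\hat x_N-t_N)^TM(\hat x_N-t_N).$$

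The domain is nonempty and the Hessian is positive definite. Also $\Psi\to\infty$ at infinity and at the boundary of the domain. So there is exactly one stationary point. Since $\nabla\Psi=s^\circ-\hat s$, stationarity is equivalent to $\hat s\in\mathcal D$. Continuity follows from the implicit function theorem.

For $j\in J$ we have $\hat x_j+\hat s_j\ge2t_j$, and therefore

$$u_jv_j=t_j^2+\omega_j^2-\omega_j(\hat x_j+\hat s_j)\le(t_j-\omega_j)^2=m_j^2. \tag{14}$$

On $N$, the vector $g$ is orthogonal to $m_N$ and $f$, so

$$u_N^Tv_N=(m_N+f+\lambda g)^T(m_N-f-g/\lambda)=\|m_N\|^2-E. \tag{15}$$

Adding (14) and (15) proves (13). ∎

By (11), the badly centered coordinates reach their targets exactly and cannot block the step. By (13), this protection costs no more than the squared length of their prescribed move.

**Lemma 3.2 (Realization).** *The tilted step is an update along one Newton direction, with*

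$$\alpha_P=\frac{\lambda}{\sqrt2},\qquad \alpha_D=\frac1{\sqrt2\,\lambda},\qquad h\in\omega\circ\mathcal C .$$

*On $N$, this $h$ is a linear combination of $\sqrt{x\circ s}$ and $x\circ s$. The steps for all $(\sigma,\lambda)$ are determined by one round of $\dim\mathcal C$ calls at $(x,s)$, with two more calls if the start is infeasible.*

*Proof.* Divide the primal displacement by $\alpha_P$ and the dual displacement by $\alpha_D$. The result solves (1) with

$$\zeta_P=\frac{\eta^+-\eta}{\alpha_P},\qquad \zeta_D=\frac{\eta^+-\eta}{\alpha_D},\qquad h=\sqrt2\,\nu^2\,\omega\circ(u/\lambda+\lambda v).$$

The vector $g$ cancels in $u/\lambda+\lambda v$, which therefore lies in $\mathcal C$. On $N$, every element of $\mathcal C$ is a combination of $\mathbf 1$ and $\omega$.

For the last claim, solve (1) with $\zeta_P=\zeta_D=0$ and $h=\omega\circ d$. Here $d$ ranges over the unit vectors of $J$, the vector $\mathbf 1_N$ and, when present, $\tilde e$. In the infeasible case, also solve for $(\zeta_P,\zeta_D,h)=(1,0,0)$ and $(0,1,0)$. These right-hand sides depend only on the state.

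By linearity we now know the direction for every $h\in\omega\circ\mathcal C$. With the above $\alpha_P,\alpha_D,\zeta_P,\zeta_D$, each such direction meets the residual requirement and the $\mathcal C^\perp$-component of (12). What remains is (11) together with $\Pi(u+v)_N=2m_N$. This is a square system in $\dim\mathcal C$ unknowns that does not involve $A$. It has a unique solution by Lemma 3.1. ∎

## 4 A balanced tilt preserves the neighborhood

Since $g\perp\mathbf 1_N$, the numbers $g_+=\max_i g_i$ and $g_-=\max_i(-g_i)$ are nonnegative. Call the step *balanced* if $\lambda$ is the projection onto $\Lambda$ of

$$\lambda+g_+/\lambda-\lambda g_- . \tag{16}$$

Here $g$ itself depends on $\lambda$. For each $\sigma$ a balanced step exists, because a continuous map of $\Lambda$ into itself has a fixed point.

**Lemma 4.1 (Two-sided positivity).** *A balanced step with $E\le E^*:=2(1-6\delta)^2$ has $\hat x,\hat s>0$.*

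*Proof.* We first show that

$$\max\{\lambda g_-,\ g_+/\lambda\}\le\|g\|/\sqrt2 .$$

If the two terms are equal, their common value is $\sqrt{g_-g_+}$, and $2g_-g_+\le g_-^2+g_+^2\le\|g\|^2$. If $g_+/\lambda$ is the larger, balance forces $\lambda=\sqrt2$. If $\lambda g_-$ is the larger, it forces $\lambda=1/\sqrt2$. The bound holds in all three cases.

Now (10), (12) and Lemma 2.1 give, for $i\in N$,

$$\hat x_i,\ \hat s_i\ \ge\ (1-2\delta)-3\delta-(1-6\delta)=\delta .$$

Positivity on $J$ follows from (11). ∎

**Lemma 4.2 (No recentering is needed).** *Suppose a tilted step from a regular state has $\hat x,\hat s>0$ and $E\le2$. Then the state $(x^+,s^+,\nu^+,Z)$ is regular, and*

$$\|e^+\|^2\le\delta^{-2}-8. \tag{17}$$

*Condition (7) persists if up to two more coordinates are then released.*

*Proof.* Put

$$\ell=\tfrac12(\lambda-1/\lambda)g,\qquad z=f+\tfrac12(\lambda+1/\lambda)g .$$

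Since $\lambda\in\Lambda$ and $E\le2$, we have $\|\ell\|\le1/2$ and $\|z\|^2\le\frac98E\le9/4$.

On $N$, $\hat x=t+\ell+z$ and $\hat s=t+\ell-z$. Positivity gives $|z_i|<t_i+\ell_i$, and (10) gives $t_i+\ell_i\ge0.48$. Hence

$$\sqrt{\hat x_i\hat s_i}=t_i+\ell_i-w_i,\qquad 0\le w_i\le\frac{z_i^2}{t_i+\ell_i}\le|z_i| .$$

Set $w=0$ on $J$. Then $\|w\|_1\le5$ and $\|w\|\le3/2$. By (9) and (11),

$$(1-\sigma)e^+=(1-\gamma)\Pi e+\big[(e-\Pi e)+\ell-w\big]. \tag{18}$$

The bracket has norm at most $3$. Its first two terms are orthogonal to $\Pi e$; this is the reason for putting $\tilde e$ in the control space. Its last term satisfies $|w^T\Pi e|\le5\delta$ by Lemma 2.1. Since $1-\gamma\le(1-\sigma)(1-9\delta^2)$,

$$\|e^+\|^2\le\frac{(1-9\delta^2)^2}{\delta^2}+\frac{9+10\delta}{(1-\sigma)^2}\le\delta^{-2}-18+81\delta^2+9.2\le\delta^{-2}-8 .$$

For an outlier $j$, (18) gives $e_j^+=\frac{1-\gamma}{1-\sigma}e_j\le1$. For $i\in N$ it gives $(1-\sigma)e_i^+\le\delta+\gamma\delta+\frac12$, so again $e_i^+\le1$.

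Releasing coordinate $i$ replaces $e_i^+$ by $e_i^++1$. This raises $\|e^+\|^2$ by $2e_i^++1\le3$, so two releases fit within the margin in (17). ∎

## 5 Feasible starts: proof of Theorem 1.1

Start with $\nu_0=1$ and $Z_0=\emptyset$, so that $e=0$. In part (a), keep $Z_k=\emptyset$. In part (b), let $Z_k$ be the first $k$ pairs. Put $n_k=n-|Z_k|$, which is at least $2q$ in the stated ranges. At call $k+1$, take a balanced step with

$$\sigma_k=\frac{\sqrt2\,(1-14\delta)}{\sqrt{n_k}}\le\delta^2 .$$

Feasibility gives $u^Tv=0$. If the current state is regular, then

$$\|m\|\le\sigma_k\sqrt{n_k}+\frac{\sigma_k+9\delta^2}{\delta}\le\sqrt2(1-14\delta)(1+\delta)+9\delta\le\sqrt2(1-6\delta).$$

Thus $E\le E^*$ by (13). Lemmas 4.1 and 4.2 show that the next state is positive and regular. By induction and (8),

$$\mu_K\le(1+\delta)^2\prod_{k<K}(1-\sigma_k)^2\le(1+\delta)^2\exp\Big(-2\sqrt2(1-14\delta)\sum_{k<K}n_k^{-1/2}\Big). \tag{19}$$

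With $n_k=n$, this is (4).

With $n_k=2(p-k)$, use $\operatorname{artanh}a\le a/(1-a^2)$ and $1/(p-k)\le\delta^4$ to obtain

$$\log\frac1{R_K}=2\sum_{k<K}\operatorname{artanh}\frac1{\sqrt{p-k}}\le\frac{2\sqrt2}{1-\delta^4}\sum_{k<K}n_k^{-1/2}.$$

Since $(1-14\delta)(1-\delta^4)\ge1-15\delta$, inequality (19) gives (5).

It remains to check tail preservation. Let $T$ be a set of more than $q$ coordinates, outside the first $k$ pairs, on which all earlier directions are constant. Then $x$, $s$ and $e$ are constant on $T$. There are at most $q$ outliers, so $T\subset N$. Every vector in $\omega\circ\mathcal C$ is therefore constant on $T$. This covers both the single call and the round in Lemma 3.2. In part (a), $\dim\mathcal C\le q+2$. ∎

## 6 A dominated infeasible start: proof of Theorem 1.2

Now $u^Tv$ need not vanish, and a single step may have to be much shorter than in Section 5. We let $\sigma$ adapt, and show that the terms $u^Tv$ telescope after weighting.

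Keep $Z=\emptyset$ and choose

$$\nu_0=\Big(1-\frac1{\delta\sqrt n}\Big)^{-1}\le\frac1{1-\delta}.$$

The initial state has $e=-\mathbf 1/(\delta\sqrt n)$ and is regular. Throughout the run, $\eta=\nu^2/\nu_0^2$.

Put $\bar\sigma=2\sqrt2/\sqrt n\le2\delta^2$. For $0\le\sigma\le\bar\sigma$, regularity gives $\|m\|\le\sigma\sqrt n+11\delta$, and hence

$$\|m\|^2\le\sigma^2n+66\delta<9. \tag{20}$$

**Lemma 6.1 (A legal step).** *From every regular state of this run there is a balanced step with $0<\sigma\le\bar\sigma$ such that*

$$E=E^*,\qquad\text{or}\qquad \sigma=\bar\sigma\ \text{ and }\ E\le E^*. \tag{21}$$

*The new state is regular, and the entire segment satisfies (2).*

*Proof.* Map $(\sigma,\lambda)$ to the pair formed by $\sigma+E^*-E$ and (16), and project onto $[0,\bar\sigma]\times\Lambda$. Brouwer's theorem gives a fixed point, which is a balanced step. At $\sigma=0$ we have $u^Tv=0$ and $E\le81\delta^2<E^*$. So the fixed point has $\sigma>0$ and satisfies (21). Lemmas 4.1 and 4.2 give positivity and regularity.

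For $\tau\in[0,1]$, put $\Gamma(\tau)=(\omega+\tau u)^T(\omega+\tau v)$. Then

$$\Gamma(\tau)=(1-\tau)\Gamma(0)+\tau\Gamma(1)-\tau(1-\tau)u^Tv .$$

Let $B=\sqrt n-1/\delta\ge\delta^{-2}$, so that $n\eta/\nu^2=B^2$. Condition (2) on the segment reads

$$\Gamma(\tau)\ge B^2\big[(1-\tau)+\tau(1-\sigma)^2\big].$$

Regularity gives $\Gamma(0)\ge B^2$. By (17), $\|e^+\|\le1/\delta-4\delta$, so

$$\Gamma(1)\ge(1-\sigma)^2(B+4\delta)^2\ge(1-\sigma)^2B^2+9 .$$

Finally, $u^Tv\le\|m\|^2<9$ by (13) and (20). These three estimates prove the required inequality. ∎

Write $\vartheta=1-(1-\sigma)^2$ for the fraction of the residual removed by a step.

**Lemma 6.2 (The cross terms telescope).** *For every $K$,*

$$\sum_{k<K}\frac{-u_k^Tv_k}{\vartheta_k}\le(1+\delta)^2n .$$

*Proof.* Put $\bar x=\mathbf 1-x^*\ge0$, $\bar s=\mathbf 1-s^*\ge0$ and $H=\bar s^Tx+\bar x^Ts$. At every iterate,

$$x-x^*-\eta\bar x\in\ker A,\qquad s-s^*-\eta\bar s\in\operatorname{range}A^T. \tag{22}$$

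Expand the orthogonality of these two vectors and drop $x^Ts^*+s^Tx^*\ge0$. This gives

$$\eta H\le x^Ts+(x^*+\eta\bar x)^T(s^*+\eta\bar s)\le x^Ts+\eta n. \tag{23}$$

The last inequality holds because, in each coordinate, one factor equals $\eta$ and the other is at most $1$.

Next subtract (22) at consecutive iterates and use orthogonality again:

$$\nu^2u^Tv+(\eta-\eta^+)(H^+-H)+(\eta-\eta^+)^2\bar x^T\bar s=0 .$$

Since $\eta-\eta^+=\vartheta\nu^2/\nu_0^2$, this says

$$-u^Tv/\vartheta=\nu_0^{-2}\big[H^+-H+(\eta-\eta^+)\bar x^T\bar s\big].$$

Complementarity of $x^*,s^*$ gives $H_0-\bar x^T\bar s=n$. The sum in the lemma is therefore at most $\nu_0^{-2}(H_K-n)$. By (23) this is at most $\|\omega_K\|^2$, and (8) finishes the proof. ∎

*Proof of Theorem 1.2.* Repeat the step of Lemma 6.1. To each step assign

$$F=\sigma^2n-u^Tv,\qquad C=\frac{\vartheta}{2\bar\sigma}+\frac{\bar\sigma F}{4\vartheta}.$$

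By (13) and (20), $F\ge E-66\delta$. There are two cases in (21).

- If $E=E^*$, then $F\ge2-90\delta>0$. The arithmetic–geometric mean inequality gives $C\ge\sqrt{F/2}\ge1-45\delta$.
- If $\sigma=\bar\sigma$, then $F\ge-66\delta$ and $\vartheta=\bar\sigma(2-\bar\sigma)$. Hence $C\ge1-\delta^2-9\delta\ge1-45\delta$.

Let $L=\log(1/\eta_K)=\sum_{k<K}2\log\frac1{1-\sigma_k}$. We have

$$\vartheta\le2\log\frac1{1-\sigma},\qquad \frac{\sigma^2}{\vartheta}=\frac{\sigma}{2-\sigma}\le\frac12\log\frac1{1-\sigma}.$$

Sum $C$ over the steps, using Lemma 6.2 and $\bar\sigma n=8/\bar\sigma$:

$$(1-45\delta)K\le\frac{L}{2\bar\sigma}+\frac{\bar\sigma n}4\Big(\frac L4+(1+\delta)^2\Big)=\frac{L+2(1+\delta)^2}{\bar\sigma}. \tag{24}$$

In particular $\eta_K\to0$. By (8), $\mu\le\big(\frac{1+\delta}{1-\delta}\big)^2\eta$. At the first $K$ with $\mu_K\le\varepsilon$ we have $\mu_{K-1}>\varepsilon$, and so

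$$L\le\log\frac1\varepsilon+2\log\frac{1+\delta}{1-\delta}+2\log\frac1{1-\bar\sigma}\le\log\frac1\varepsilon+0.05 .$$

Now (24) gives (6). Tail preservation follows as in Section 5, and the remaining assertions follow from Lemma 3.2. ∎

## 7 Matching the product: proof of Corollary 1.3

We use three results of [1], valid for $n=2p\ge8$ and $1\le K<p$. For its reverse-Helmert matrix, that paper defines nested sets of points and directions, the *prefixes* of length $k=0,1,\dots$. The start has prefix length $0$, and prefixes are closed under the combinations allowed in a computation. Vectors in the prefix of length $k$ are constant outside the first $k$ pairs.

1. Suppose a call is based in the prefix of length $k$, and $h$ is constant outside the first $k$ pairs. Then its direction lies in the prefix of length $k+1$ [1, Lemma 3.1].
2. On the feasible instance, every positive point in the prefix of length $K$ has $\mu>R_K$ [1, Lemma 4.2 and (22)].
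3. For each $\varepsilon$ there is an instance with a dominated infeasible start on which a legal path to $\mu\le\varepsilon$, inside the prefix of length $K$, forces $\log(1/R_K)>(1-\frac1{4n})\log(1/\varepsilon)$ [1, Section 7].

Consider a $q$-tail-preserving computation with $K\le n/4$ rounds on one of these instances. Before round $k+1$, more than $n/2\ge q$ coordinates lie outside the first $k$ pairs. Inductively, all earlier directions are constant there, and hence so is every $h$ in the round. Fact 1 applies to each call separately. Thus a round lengthens the prefix by at most one, however many calls it contains.

If $K\ge\sqrt n\log(1/\varepsilon)$, the claimed lower bound already holds. Otherwise $K=o(n)$, so the preceding paragraph applies and

$$\log(1/R_K)=(1+o(1))\,2\sqrt2K/\sqrt n .$$

Facts 2 and 3 give the lower bounds, for rounds and therefore for calls. The upper bounds are (4) and (6) with $\delta=q^{-1/4}\to0$. ∎

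The same induction works for every $1\le K\le p-q$. Throughout that range, the minimax gap after $K$ calls from a feasible start lies between $R_K$ and $(1+\delta)^2R_K^{1-15\delta}$. So the acceleration of the product (3) as $p-j$ shrinks is attainable on every LP.

## 8 Extensions and boundaries of the result

### 8.1 Monotone complementarity problems have constant two

Let $\mathcal L\subset\mathbb R^{2n}$ be an $n$-dimensional subspace on which $\Delta x^T\Delta s\ge0$. The monotone linear complementarity problem in horizontal form asks for a nonnegative complementary pair in $(\mathbf 1,\mathbf 1)+\mathcal L$. A call returns the element of $\mathcal L$ with $s\circ\Delta x+x\circ\Delta s=h$. The two parts of a direction must now share one coefficient. In the definition of tail preservation, replace the first $k$ pairs by the first $k$ coordinates.

**Proposition 8.1.** *For $n\ge2q$, every such problem has a $q$-tail-preserving sequence of full Newton steps with*

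$$\mu_K\le(1+\delta)^2\exp\big(-2(1-13\delta)K/\sqrt n\big).$$

*On one such problem, every $q$-tail-preserving computation with $1\le K\le n-q$ rounds has*

$$\mu_K>\prod_{j<K}\frac{\sqrt{n-j}-1}{\sqrt{n-j}+1},$$

*which is $\exp(-(2+o(1))K/\sqrt n)$ for $K=o(n)$.*

*Proof.* Take $Z=\emptyset$, $\nu_0=1$, $\lambda=1$ and $\sigma=(1-13\delta)/\sqrt n$. In a regular state,

$$\|m\|\le(1-13\delta)(1+\delta)+9\delta\le1-3\delta .$$

To solve (11) and (12), replace $m$ by $\tau m$ and continue from $\tau=0$, where $u=v=0$ is a solution. A kernel vector of the Jacobian has $\dot v_i=-d_i\dot u_i$ with all $d_i>0$. Monotonicity gives $\dot u^T\dot v\ge0$, so the kernel is trivial. The equalities in (14) and (15), together with $u^Tv\ge0$, bound $E$ and every $\hat x_j+\hat s_j$ with $j\in J$, uniformly in $\tau$. Then (11) keeps $\hat x_J$ and $\hat s_J$ away from zero. The solution therefore continues to $\tau=1$.

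By (13), $\|f+g\|=\sqrt E\le1-3\delta$, so (10) gives positivity. The proof of Lemma 4.2 uses only (11), (12), positivity and $E\le2$. The upper bound and tail preservation follow as in Section 5.

For the lower bound, let $Q$ be the orthogonal reverse-Helmert matrix of order $n$ [1, (7)], and put

$$\mathcal L=\{((Q+I)\xi,\ (Q-I)\xi):\xi\in\mathbb R^n\}.$$

By [1, (11)], $Q\xi$ is constant beyond coordinate $k$ exactly when $\xi$ is supported on the first $k+1$ coordinates.

Suppose the base point has $\xi$ supported on the first $k$ coordinates. Beyond coordinate $k$, the vectors $x$ and $s$ then equal one common constant $a$, and the Newton equation reads $2aQ\Delta\xi=h$. So a tail-constant $h$ enlarges the support by at most one coordinate. Finally, $\mu=1+2\xi_1/\sqrt n$. By [1, Lemma 4.1] with $p=n$, this exceeds the stated product whenever $x,s>0$ and $\xi$ is supported on the first $K$ coordinates. ∎

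In this model, linear programming is thus asymptotically faster than monotone complementarity by a factor of exactly $\sqrt2$.

### 8.2 What has not been proved

The method uses vector right-hand sides. We do not determine the optimal constant when only $h=\theta\mathbf 1-x\circ s$ is permitted.

The count of one call per update relies on choosing coefficients from the LP data, as [1] allows. Without that knowledge, an update costs one factorization and one block solve. We do not know whether a method that sees only one solved right-hand side per iteration can attain $2\sqrt2$.

Optimality is asserted only among tail-preserving computations. For infeasible starts it is asserted only as $\varepsilon\to0$, because of the additive term in (6).

The inner system of Lemma 3.2 and the fixed-point problems for $\lambda$ and $\sigma$ are assumed to be solved exactly. They need no access to $A$, and their cost is not counted. The thresholds on $q$ and $n$ have not been optimized and are far too large for practical use.

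## 9 Relation to earlier work and verification

Todd and Ye [2] proved lower bounds of order $n^{1/3}$ for long-step primal-dual methods. The square-root lower bound, the product $R_K$ and the tail-preservation condition come from [1]. Every lower bound above rests on that paper's lemmas. Our additions on that side are only the observations that they apply to rounds and to complementarity problems.

Textbook full-step analyses guarantee a contraction of $1-0.4/\sqrt n$ [3] or $1-1/\sqrt{2n}$ [4] per call. Corrector methods can do more per factorization, but their solves are sequential and count as separate rounds. The recent long-step method [13] recenters by solving a nonlinear fixed-point equation, so its iterations are not Newton calls. We know of no earlier interior-point method whose leading constant is matched by a lower bound. The closest analogue is in smooth convex minimization, where Drori [12] proved that the method of Kim and Fessler is exactly optimal.

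Several ingredients have precedents. Targets for $\sqrt{x\circ s}$ appear in target-following [5], and the combination of $\sqrt{x\circ s}$ and $x\circ s$ is Darvay's right-hand side [6]. Gondzio's correctors [7] treat outlying products individually. Mądry [8] handles the few coordinates that limit a step separately in flow problems. The new elements here are the tilted step, its balancing, and the orthogonality in (18) that prevents the errors of unequal steps from accumulating.

For infeasible methods that reduce the residual along its initial ray, the best published bounds we know have order $n\log(1/\varepsilon)$ [9, 10]. The order $\sqrt n$ is classical after a self-dual embedding [11]. Theorem 1.2 uses no embedding and respects (2). Estimate (23) is standard in that literature [3, 9]; we apply it once, at the end of a telescoping sum, instead of at every step.

No numerical or symbolic computation was used. The upper bounds rest only on the proofs above and on standard theorems. The optimality statements also rest on the quoted results of [1], which is an unreviewed preprint.
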